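# Relaxed Bayes as an Optimal Algorithm for Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex losses are common in robust regression, noisy-label classification and shallow networks, but how well they can be minimized in polynomial time is known only in isolated cases. We determine the exact approximation threshold of empirical risk minimization for every regular loss of a fixed number of linear outputs. The threshold is set by the gap between the Gaussian expected loss and its convex envelope in the expectation parameters. A relaxed Bayesian procedure approaches it, and any improvement is NP-hard. The result also identifies losses for which convex surrogates are optimal, and others for which they are not.

## 1 Introduction

A non-convex loss is usually handled by substituting a convex surrogate (Bartlett et al., 2006; Gollakota et al., 2023), or by assuming a data distribution under which local search succeeds (Mei et al., 2018). Little is known about the best that an efficient algorithm can do on arbitrary data. For the zero-one loss, beating the trivial classifier is NP-hard (Guruswami & Raghavendra, 2009; Feldman et al., 2009). Other losses have been treated one at a time and without matching algorithms, for example Tukey regression (Clarkson et al., 2019) and ReLU regression (Manurangsi & Reichman, 2018). To our knowledge, the general question is open even for linear models: given a loss and the promise that risk below $c$ is possible, what risk can be reached in polynomial time?

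We answer it using an idea of Möllenhoff & Khan (2023). To explain sharpness-aware minimization, they viewed the Gaussian expected loss as a function of the expectation parameters and took the optimal convex relaxation of its negative. Point masses are limits of Gaussians, so this relaxation reduces to a pointwise optimization. We apply the construction to the expected loss itself, separately for each example. The relaxation then describes what an optimal predictor may achieve, and the original expectation describes what an efficient algorithm can achieve (Theorem 1).

This turns a question about computation into a calculation with low-dimensional Gaussians, which we carry out for three families. A coercive M-estimator can be approximated arbitrarily well only if its loss is convex, and for subquadratic losses no efficient method improves on the ordinary convex envelope (Theorem 2). For the usual bounded classification losses, none improves on the zero predictor (Theorem 3). For quadratic networks of width $k$, the convex envelope fails and the threshold is $(2+kc)/(k+2)$ (Theorem 4).

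Our theorem parallels that of Raghavendra (2008), who showed by reduction from Unique Games that one semidefinite program is optimal for every constraint satisfaction problem. His setting has finite alphabets and local constraints, whereas we have unbounded real weights and dense examples. The closest results are those of Guruswami et al. (2012) and Briët et al. (2015), who proved tight hardness for several homogeneous, norm-based objectives. We use their reduction from Smooth Label Cover, with a decoding step that needs no bound on the weights. Moment-matching tests appear in Feldman et al. (2012), and Gaussian rounding in Goemans & Williamson (1995). Related moment relaxations for graphical models were studied by Wald & Globerson (2014).

## 2 Relaxed Bayes as an Optimal Algorithm

Fix $k\ge1$ and losses $\ell_y:\mathbb R^k\to[0,\infty)$, indexed by labels $y$ from a set of rational vectors. Given examples $(x_i,y_i)$ with $x_i\in\mathbb Q^d$, we want to minimize

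$$L(W)=\frac1N\sum_{i=1}^N\ell_{y_i}(Wx_i),\qquad W\in\mathbb R^{k\times d}. \tag{1}$$

We write $\mathrm{OPT}=\inf_W L(W)$. The case $k=1$ covers linear models. Larger $k$ covers multiclass models and networks with a trainable first layer of width $k$.

We call the losses *regular* if two conditions hold.

**(R1)** For a constant $K$, we have $|\ell_y(z)-\ell_y(z')|\le K(1+\|y\|+\|z\|+\|z'\|)^K\|z-z'\|$.

**(R2)** For each $y$ and integer $M\ge1$, there is a rational-valued $\tilde\ell_y\ge0$ with $|\tilde\ell_y-\min\{\ell_y,M\}|\le1/M$ that is constant on the cells of a finite arrangement of rational affine hyperplanes. The arrangement and the values are computable in time polynomial in $M$ and the bit length of $y$.

A cell is a set of points with a given sign pattern in $\{-,0,+\}$. For the Huber, Tukey, Cauchy, sigmoid and ramp losses, (R2) follows by cutting the line into intervals on which the truncated loss varies little. It is preserved when such a loss is applied to a fixed ReLU network of $z$. For losses built from a softmax probability, one uses a grid on the differences of the logits.

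### 2.1 From Gaussians to point masses via the convex envelope

A Gaussian $\mathcal N(m,V)$ has sufficient statistics $T(z)=(z,zz^\top)$ and expectation parameter $\mu=(m,V+mm^\top)$. Let $\mathcal M$ be the convex set of all such $\mu$, allowing singular $V$. The expected loss is

$$f_y(\mu)=\mathbb E_{z\sim\mathcal N(m,V)}[\ell_y(z)].$$

Let $\underline f_y$ be the largest convex function of $\mu\in\mathcal M$ below $f_y$. We also write $f_y(m,V)$ and $\underline f_y(m,V)$, but convexity always refers to $\mu$.

**Lemma 1.** *For all $m$ and $V\succeq0$,*

$$\underline f_y(m,V)=\inf\{\mathbb E\,\ell_y(Z): Z\text{ finitely supported},\ \mathbb EZ=m,\ \mathrm{Cov}\,Z=V\}. \tag{2}$$

*If $m$ and $V$ are rational, the infimum may be restricted to rational atoms and probabilities. For $V\succ0$, the envelope is the Fenchel biconjugate*

$$f_y^{**}(\mu)=\sup_\lambda\ \langle\lambda,\mu\rangle-\sup_z\big[\langle\lambda,T(z)\rangle-\ell_y(z)\big]. \tag{3}$$

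Eq. 3 is the counterpart of Theorem 1 of Möllenhoff & Khan (2023), and its equivalence with Eq. 2 is classical moment duality (Isii, 1962). App. A gives a proof. The algorithm will use Eq. 3, and the hard instances will be built from Eq. 2.

### 2.2 The gap to the envelope as a computational threshold

A Gaussian over $W$ gives each prediction $Wx_i$ a mean and a covariance. This motivates the following definition. A *profile* $\mathcal P$ is a finite list of *types* $(y_j,m_j,V_j)$, with $m_j$ and $V_j\succeq0$ rational. Repetitions are allowed, so types can carry rational weights. A *rescaling* $\rho=(A,C_1,\dots,C_J)$ is a list of real $k\times k$ matrices, and it assigns to type $j$ the distribution

$$q_j^\rho=\mathcal N\Big(Am_j,\ \sum_lC_lV_jC_l^\top\Big).$$

The covariances depend only on $\sum_l\mathrm{vec}(C_l)\mathrm{vec}(C_l)^\top$, so $J=k^2$ matrices suffice. For $k=1$, a rescaling consists of two scalars. We define

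$$\mathrm{Rel}(\mathcal P)=\operatorname*{avg}_j\underline f_{y_j}(m_j,V_j),\qquad \mathrm{Bayes}(\mathcal P)=\sup_M\ \inf_\rho\ \operatorname*{avg}_j\mathbb E_{q_j^\rho}\big[\min\{\ell_{y_j},M\}\big].$$

The second value is the smallest expected loss reachable by rescaling. The truncation at $M$ discounts huge losses that occur with vanishing probability. For $c>c_0:=\inf_{y,z}\ell_y(z)$, the threshold is

$$\Gamma(c)=\sup\{\mathrm{Bayes}(\mathcal P):\mathrm{Rel}(\mathcal P)\le c\}. \tag{4}$$

It depends only on the losses. It is either finite and continuous, or identically infinite (App. A). We can now state the main result.

**Theorem 1.** *Let the losses be regular, and fix $c>c_0$ and $s\ge0$.*

*(a) If $s<\Gamma(c)$, it is NP-hard to distinguish $\mathrm{OPT}<c$ from $\mathrm{OPT}>s$.*

*(b) If $s>\Gamma(c)$, there is a randomized polynomial-time algorithm that, whenever $\mathrm{OPT}<c$, returns $W$ with $L(W)<s$ with probability at least $0.99$.*

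The proofs are in App. B and App. C. Part (b) uses Algorithm 1, which has the same form for every loss. Its first step is convex because the expectation parameter $\mu_i$ of $Wx_i$ is linear in that of $W$. Its last step is tractable because it has a constant number of variables.

> **Algorithm 1: Relaxed Bayes with rescaling**
>
> 1. Minimize $\frac1N\sum_i\underline f_{y_i}(\mu_i)$ over the expectation parameter of a Gaussian on $W$.
> 2. Let $\Omega$ be its mean. Draw independent centered samples $\Xi_1,\dots,\Xi_{k^2}$ with its covariance.
> 3. Minimize $L(A\Omega+\sum_lC_l\Xi_l)$ over the $k\times k$ matrices $A,C_1,\dots,C_{k^2}$.

For part (a), we fill the features with independent copies of a near-optimal $Z$ from Eq. 2. A predictor that selects one copy pays the envelope. A predictor that spreads its weight over many copies produces a nearly Gaussian output and pays the expected loss. The reduction makes selection possible only by solving an NP-hard problem.

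## 3 Thresholds for Common Losses

We now evaluate Eq. 4 for three families of regular losses. All proofs are in App. D.

### 3.1 Robust regression

Let $\ell_y(z)=\varphi(z-y)$ for $y\in\mathbb Q^k$, where $\varphi$ is coercive, that is, $\varphi(u)\to\infty$ as $\|u\|\to\infty$. Let $\varphi^{**}$ be its ordinary convex envelope.

**Theorem 2.** *(a) We have $\Gamma(c)\le c$ for all $c>c_0$ if and only if $\varphi$ is convex.*

*(b) If $\varphi(u)=o(\|u\|^2)$ as $\|u\|\to\infty$, then, with the supremum taken over finite lists $(u_j)$,*

$$\Gamma(c)=\sup\Big\{\operatorname*{avg}_j\varphi(u_j):\ \operatorname*{avg}_j\varphi^{**}(u_j)\le c\Big\}. \tag{5}$$

By part (a), every non-convex loss in this family is NP-hard to approximate within some constant factor. The right side of Eq. 5 is the guarantee obtained by minimizing the surrogate $\varphi^{**}$, as one sees by taking the $u_j$ to be the resulting residuals. This surrogate is therefore optimal among all efficient algorithms, unless $\mathrm{NP}=\mathrm{RP}$.

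For example, let $\varphi(u)=\psi(\|u\|)$ with $\psi$ concave, $\psi(0)=0$ and limiting slope $\beta>0$. Then $\varphi^{**}(u)=\beta\|u\|$, and Jensen's inequality gives $\Gamma(c)=\psi(c/\beta)$. For the Cauchy loss, $\varphi^{**}$ is constant and $\Gamma\equiv\infty$.

### 3.2 Classification with bounded losses

**Theorem 3.** *Suppose there are finitely many labels, each $\ell_y$ is bounded with infimum $0$, and $\ell_y(0)=\ell_0$ for all $y$. If $\operatorname{avg}_y\ell_y(z)\ge\ell_0$ for all $z$, then $\Gamma(c)=\ell_0$ for all $c>0$.*

This includes the sigmoid and symmetric ramp losses. It also includes the mean absolute error of a softmax (Ghosh et al., 2017) and the generalized cross-entropy (Zhang & Sabuncu, 2018). For each of them, improving on $W=0$ by any constant is NP-hard, even when the risk can be made almost zero.

### 3.3 Quadratic networks

In the previous two families, the covariance in Algorithm 1 is not needed. It is needed for $\ell_y(z)=(\|z\|^2-y)^2$ with rational $y\in[0,1]$. This loss describes quadratic networks of width $k$, and real phase retrieval when $k=1$. A grid on its bounded sublevel sets shows that it is regular.

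**Theorem 4.** *For this loss and $0<c\le1$, we have $\Gamma(c)=(2+kc)/(k+2)$.*

The convex envelope of $\ell_y$ is minimized at $z=0$, so it cannot guarantee a risk below $1$. The upper bound in Theorem 4 comes from Gaussian rank reduction, as in So et al. (2008). Theorem 1 shows that this cannot be improved at any fixed width.

## 4 Discussion

We have characterized the polynomial-time approximability of Eq. 1 for all regular losses. The Gaussian expected loss and its optimal convex relaxation supply both the algorithm and the hard instances. In particular, efficient relaxations that use higher moments cannot improve the threshold unless $\mathrm{NP}=\mathrm{RP}$.

The result concerns worst-case data, unconstrained weights and algorithms that return a matrix $W$. It gives no lower bound for improper learners. The degree of the running time grows with $k$, and Eq. 4 need not have a closed form. Finding the threshold under a fixed norm or margin constraint remains open.

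# Appendix

## A Properties of the Envelope and the Threshold

**Proof of Lemma 1.** We drop the label and denote the right side of Eq. 2 by $h$. Mixing distributions shows that $h$ is convex in $\mu$. The mean of an integrable random vector lies in the convex hull of its range. Applying this to $(T(z),\ell(z))$ under a Gaussian gives $h\le f$.

Conversely, let $g\le f$ be convex. Point masses belong to the family, so $g(T(z))\le\ell(z)$. By Jensen's inequality, $g(\mathbb ET(Z))\le\mathbb E\ell(Z)$ for finitely supported $Z$. Thus $g\le h$, which proves Eq. 2.

The conjugate of $h$ is $\sup_z[\langle\lambda,T(z)\rangle-\ell(z)]$. A finite convex function equals its biconjugate in the interior of its domain, which gives Eq. 3.

For rationality, note that $Z$ lies in the rational affine space $m+\mathrm{range}(V)$. The case $V=0$ is immediate. Otherwise we restrict to this space and assume $V\succ0$. Let $h_{\mathbb Q}$ be the infimum over rational atoms with real weights. It is convex and finite on a dense convex subset of $\mathcal M$, so it is finite and continuous in the interior. Approximating the atoms of any $Z$ by rationals therefore gives $h_{\mathbb Q}(\mu)\le h(\mu)$. For fixed rational atoms, the feasible weights form a rational polytope, and a vertex is optimal. ∎

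**Continuity of $\Gamma$.** For $c>c_0$, a single type with $V=0$ is feasible in Eq. 4. Under rational mixtures of profiles, $\mathrm{Rel}$ is affine. $\mathrm{Bayes}$ is concave, being an increasing limit of infima of affine functions. Hence $\Gamma$ is nondecreasing and satisfies the concavity inequality for rational weights. On $(c_0,\infty)$, such a function is either identically infinite or finite and continuous.

## B Proof of Theorem 1(a)

### B.1 Decoding without a norm bound

A Smooth Label Cover instance is a regular graph $(\mathcal V,\mathcal E)$ with maps $\pi_{eu},\pi_{ev}:[n]\to[n']$ for each edge $e=uv$. An assignment $a:\mathcal V\to[n]$ satisfies $e$ if $\pi_{eu}(a(u))=\pi_{ev}(a(v))$. We use the following result of Guruswami et al. (2012), in the form of Briët et al. (2015, Theorem 2.1).

*For all $\zeta,\gamma>0$, there are constants $n,n'$, and a constant $t$ depending only on $\zeta$, for which the following holds. It is NP-hard to distinguish fully satisfiable (YES) instances from (NO) instances in which every assignment satisfies less than a $\zeta$ fraction of the edges. The instances have three properties:*

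- *For each $v$ and $i\ne i'$, a random edge $e$ at $v$ has $\pi_{ev}(i)=\pi_{ev}(i')$ with probability at most $\gamma$.*
- *Every fiber $\pi_{ev}^{-1}(b)$ has at most $t$ elements.*
- *Every set of $\delta|\mathcal V|$ vertices induces at least $\delta^2|\mathcal E|/2$ edges.*

Let $H$ be the subspace of vectors $w=(w_v)_{v\in\mathcal V}$, with $w_v\in\mathbb R^n$, that satisfy

$$\sum_{i\in\pi_{eu}^{-1}(b)}w_u(i)=\sum_{i\in\pi_{ev}^{-1}(b)}w_v(i)\qquad\text{for all }e=uv\text{ and }b\in[n']. \tag{6}$$

We say that $w$ is *$\tau$-spiky* at $v$ if $\|w_v\|_\infty>\tau\|w_v\|$, where $\|\cdot\|$ is the Euclidean norm.

**Lemma 2.** *Let $\delta,\tau\in(0,1)$, $\zeta=\delta^2\tau^4/64$ and $\gamma=\delta^2\tau^4/(1024t^4)$. In a NO instance, every $w\in H$ is $\tau$-spiky at fewer than $\delta|\mathcal V|$ vertices.*

*Proof.* Suppose the set $S$ of spiky vertices has at least $\delta|\mathcal V|$ elements. For $v\in S$, define

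$$I_v=\{i:|w_v(i)|\ge\tfrac\tau2\|w_v\|\},\qquad I'_v=\{i:|w_v(i)|\ge\tfrac\tau{4t}\|w_v\|\}.$$

Then $1\le|I_v|\le4/\tau^2$ and $|I'_v|\le16t^2/\tau^2$.

Call an edge inside $S$ clean if, at each endpoint $v$, the map $\pi_{ev}$ is injective on $I'_v$. A union bound shows that at most $2|\mathcal E|\cdot128\gamma t^4/\tau^4=\delta^2|\mathcal E|/4$ edges inside $S$ are not clean. So at least $\delta^2|\mathcal E|/4$ edges are clean.

Take a clean edge $e=uv$, named so that $\|w_u\|\ge\|w_v\|$. Choose $i$ with $|w_u(i)|>\tau\|w_u\|$, and put $b=\pi_{eu}(i)$. All other elements of this fiber lie outside $I'_u$. The left side of Eq. 6 therefore exceeds $\frac34\tau\|w_u\|\ge\frac34\tau\|w_v\|$ in absolute value.

On the right side, indices outside $I'_v$ contribute at most $\frac14\tau\|w_v\|$, and at most one index lies in $I'_v$. Such an index must therefore exist and belong to $I_v$.

Now label each $v\in S$ independently and uniformly from $I_v$. Each clean edge is satisfied with probability at least $\tau^4/16$. The expected satisfied fraction is at least $\zeta$, a contradiction. ∎

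### B.2 Gaussian approximation at every scale

**Lemma 3.** *Let $U_1,U_2,\dots$ be independent copies of a bounded random vector with mean zero and identity covariance. For every $q$ and $\epsilon>0$, there is $\tau>0$ with the following property. Suppose $n$ is arbitrary and the vectors $a_{p,i}$ satisfy*

$$\max_{i\le n}\|a_{p,i}\|^2\le\tau^2\sum_{i\le n}\|a_{p,i}\|^2\qquad\text{for }p=1,\dots,q.$$

*Then, for any product of intervals, the probability that it contains $(\sum_i\langle a_{p,i},U_i\rangle)_{p\le q}$ changes by at most $\epsilon$ when the $U_i$ are replaced by standard Gaussians.*

*Proof.* Otherwise there is a sequence of counterexamples with $\tau\to0$. Discard identically zero coordinates and scale the others to unit variance. Along a subsequence, the number of coordinates is constant and the covariance matrix converges. By the Lindeberg central limit theorem, both versions converge weakly to the same Gaussian. Its marginals are standard normal, so its distribution function is continuous. Convergence is then uniform over products of intervals, a contradiction. ∎

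### B.3 The reduction

**Choice of constants.** By App. A, there is a profile with $\mathrm{Rel}(\mathcal P)<c$ and $\mathrm{Bayes}(\mathcal P)>s$. Lemma 1 gives rational, finitely supported $Z_j$ with mean $m_j$ and covariance $V_j$ such that $\operatorname{avg}_j\mathbb E\ell_{y_j}(Z_j)<c$. Write $Z_j-m_j=F_jU^{(j)}$, where $F_jF_j^\top=V_j$ and $U^{(j)}$ is centered with identity covariance. For $V_j=0$, the Gaussian comparison below is exact.

Let $b_M$ be the infimum over $\rho$ in the definition of $\mathrm{Bayes}(\mathcal P)$. Choose $\delta\in(0,1)$ and $M\ge1/\delta$ with $(1-\delta)(b_M-3\delta)>s$. Take the functions $\tilde\ell_{y_j}$ from (R2), and let $q\ge1$ bound their total number of hyperplanes. Choose $\tau$ so that Lemma 3 holds for every $U^{(j)}$ with $\epsilon=\delta/(3^q(M+1))$. Finally, take the Label Cover parameters from Lemma 2, with $\delta/(kq)$ in place of $\delta$. All these numbers are constants.

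**Examples.** We write $W=(A,(B_{v,i})_{v\in\mathcal V,\,i\in[n]})$ in $k\times k$ blocks. Each matrix entry of $B$ defines a vector indexed by $(v,i)$. Let $C$ be obtained by projecting each of these $k^2$ vectors orthogonally onto $H$.

To generate an example, draw $v$ and $j$ uniformly, and draw independent copies $\xi_1,\dots,\xi_n$ of $Z_j-m_j$. The label is $y_j$, and the feature $x$ is the vector for which

$$Wx=Am_j+\sum_{i=1}^nC_{v,i}\,\xi_i\qquad\text{for all }W. \tag{7}$$

Explicitly, its first block is $m_j$ and its block $(v',i')$ is $\sum_i\Pi_{(v,i),(v',i')}\xi_i$, where $\Pi$ is the projector onto $H$. This projector is rational and computable in polynomial time. Listing all outcomes with the appropriate multiplicities gives $O(|\mathcal V|)$ examples.

**YES instances.** Given a satisfying assignment $a$, take $A=I$ and $B_{v,i}=\mathbf 1\{i=a(v)\}I$. Eq. 6 holds entrywise, so $C=B$. For each $(v,j)$, the prediction in Eq. 7 has the law of $Z_j$. Hence $L(W)<c$.

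**NO instances.** Fix any $W$. For each type $j$, each normal $p$ of its arrangement and each column $g$ of $F_j$, the vector

$$w_v(i)=p^\top C_{v,i}\,g$$

belongs to $H$. There are at most $kq$ such vectors. By Lemma 2, at least a $1-\delta$ fraction of the vertices is spiky for none of them.

Fix such a vertex. Summing over the columns $g$ shows that the vectors $a_{p,i}=F_j^\top C_{v,i}^\top p$ satisfy the condition of Lemma 3. Each of the at most $3^q$ cells is described by intervals for the values $p^\top z$. Replacing the $\xi_i$ by Gaussians therefore changes $\mathbb E\,\tilde\ell_{y_j}(Wx)$ by at most $\delta$.

After this replacement, Eq. 7 has law $q_j^\rho$ with $\rho=(A,C_{v,1},\dots,C_{v,n})$. This rescaling is the same for all $j$. Applying (R2) before and after the replacement, the average loss at $v$ is at least $b_M-3\delta$. The other vertices have nonnegative loss, so $\mathrm{OPT}\ge(1-\delta)(b_M-3\delta)>s$. ∎

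## C Proof of Theorem 1(b)

We give a finite-precision version of Algorithm 1. By continuity, choose a rational $\eta\in(0,1)$ with $\Gamma(c+5\eta)<s-3\eta$. Take an integer $M=O(N)$ with $M\ge\max\{N(c+s)+3,\,1/\eta\}$.

Let $\tilde\ell_i$ be the function from (R2) for $y_i$. Denote by $\tilde L$ and $L_M$ the risks for the losses $\tilde\ell_i$ and $\min\{\ell_{y_i},M\}$. They differ by at most $\eta$. Below, "poly" means polynomial in the input length.

### C.1 Solving the relaxation

**Bounding the weights.** Take $W$ with $L(W)<c$. Each of its losses is below $Nc$, so $\tilde\ell_i(Wx_i)\le M-2$. Keeping each prediction in its cell is a feasible system of rational linear equations and strict inequalities. This system has a solution $W_*$ with $\|W_*\|_F\le B$, where $B=2^{\mathrm{poly}}$ can be computed in advance. We have $\tilde L(W_*)<c+\eta$.

Choose an integer $D=2^{\mathrm{poly}}$ with $D\ge1+B\max_i\|x_i\|$, and put

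$$\mathcal Z_i=\{z:\|z\|_\infty\le D,\ \tilde\ell_i(z)\le M-2\}.$$

This set contains $W_*x_i$, and on it $\ell_{y_i}\le\tilde\ell_i+\eta$.

**Optimizing the biconjugate.** For a number $\Lambda=2^{\mathrm{poly}}$ fixed below, we use a restricted form of Eq. 3:

$$\begin{aligned}h_i(\mu)&=\max_{\|\lambda\|_\infty\le\Lambda}\ \langle\lambda,\mu\rangle-\sup_{z\in\mathcal Z_i}\big[\langle\lambda,T(z)\rangle-\tilde\ell_i(z)\big]\\&=\inf_Z\ \mathbb E\,\tilde\ell_i(Z)+\Lambda\|\mathbb ET(Z)-\mu\|_1.\end{aligned} \tag{8}$$

Here $Z$ is finitely supported in $\mathcal Z_i$, and the equality is the minimax theorem. The inner supremum maximizes a quadratic over polynomially many polytopes in the fixed dimension $k$, which takes polynomial time.

A convex function with a polynomial-time approximate evaluation oracle can be minimized to accuracy $2^{-\mathrm{poly}}$ over a convex body with a membership test and known inner and outer balls (Grötschel et al., 1988, Ch. 4). We use this first to evaluate $h_i$. We then use it to minimize the convex Lipschitz function $\operatorname{avg}_ih_i(\mu_i)$ over

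$$\{(\omega,S):S\succeq\omega\omega^\top,\ \operatorname{tr}S\le B^2\},$$

where $(\omega,S)$ is the expectation parameter of $\mathrm{vec}(W)$. Moving the output slightly toward the inner ball makes it exactly feasible. Since the point mass at $W_*$ is feasible, we obtain a rational solution of value at most $c+2\eta$. Let $\mathcal P=((y_i,m_i,V_i))_i$ be its profile.

**Correcting the moments.** Choose $Z_i$ within $\eta$ of the infimum in Eq. 8. Then $\operatorname{avg}_i\mathbb E\ell_{y_i}(Z_i)\le c+4\eta$, and each moment error is at most $N(c+3\eta)/\Lambda$. Thus the mean $m'_i$ and covariance $V'_i$ of $Z_i$ are within $\epsilon$ of $m_i$ and $V_i$, in Euclidean and operator norm, for some positive $\epsilon=O(ND/\Lambda)$.

Let $\chi_i$ be an independent vector of random signs multiplied by $(V_i+\epsilon I-V_i')^{1/2}$, and set

$$Z_i'=m_i+V_i^{1/2}(V_i+\epsilon I)^{-1/2}(Z_i-m_i'+\chi_i).$$

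This variable has mean $m_i$ and covariance $V_i$ exactly. For $\epsilon\le1$, it satisfies $\|Z_i'\|=O(D)$ and

$$\mathbb E\|Z_i'-Z_i\|\le\epsilon+\sqrt{2k\epsilon}+\sqrt{k\epsilon}.$$

By (R1), a large enough $\Lambda=2^{\mathrm{poly}}$ makes the change in expected loss at most $\eta$. Lemma 1 now gives $\mathrm{Rel}(\mathcal P)\le c+5\eta$, and hence $\mathrm{Bayes}(\mathcal P)<s-3\eta$.

### C.2 Sampling and rescaling

For $W_\rho=A\Omega+\sum_lC_l\Xi_l$, the prediction $W_\rho x_i$ has law $q_i^\rho$. Some fixed $\rho$ therefore has $\mathbb EL_M(W_\rho)<s-3\eta$. By Markov's inequality, $L_M(W_\rho)<s-2\eta$ with probability at least $\eta/s$. In that case,

$$\min_\rho\tilde L(W_\rho)<s-\eta. \tag{9}$$

As a function of $\rho$, this objective is constant on the cells of a polynomial-size arrangement in the fixed dimension $k^2+k^4$. For rational samples, we minimize it exactly by enumerating a rational point in each cell. Under Eq. 9, the output has $L_M(W)<s$. Since $M>Ns$, none of its losses is truncated, so $L(W)<s$.

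It remains to make the samples rational. A rational $LDL^\top$ factorization of $S-\omega\omega^\top$ expresses the $\Xi_l$ linearly in polynomially many independent scalar Gaussians with rational variances. Fix all of these scalars but one. The event in Eq. 9 is then the projection onto a line of a union of sign conditions. These involve polynomially many quadratics in $k^2+k^4+1$ variables, so they have polynomially many connected components (Basu et al., 2006, Ch. 7). The event is thus a union of polynomially many intervals.

Replace the scalars one at a time by efficiently sampled rational variables at a small inverse-polynomial Kolmogorov distance. The probability of Eq. 9 remains at least $\eta/(2s)$. Taking the smallest $\tilde L$ over a constant number of repetitions gives success probability $0.99$. ∎

## D Derivation of the Thresholds in Section 3

We first record how to remove the truncation for coercive losses.

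**Lemma 4.** *Let $\varphi\ge0$ be continuous and coercive, and let $Z_r\sim\mathcal N(a_r,\Sigma_r)$. Suppose $\mathbb E\min\{\varphi(Z_r),r\}$ stays bounded as $r\to\infty$. Then $(a_r,\Sigma_r)$ is bounded. Along any subsequence converging to $(a,\Sigma)$, the lower limit of these expectations is at least $\mathbb E_{\mathcal N(a,\Sigma)}\varphi$.*

*Proof.* If the parameters were unbounded, then $\|Z_r\|\to\infty$ in probability along a subsequence, and the expectations would diverge. The second claim follows from Fatou's lemma, writing $Z_r=a_r+\Sigma_r^{1/2}G$ with $G$ standard normal. ∎

### D.1 Proof of Theorem 2

The rescaling $A=I$, $C_l=0$ and Jensen's inequality give, for every profile,

$$\mathrm{Bayes}(\mathcal P)\le\operatorname*{avg}_j\varphi(m_j-y_j),\qquad\mathrm{Rel}(\mathcal P)\ge\operatorname*{avg}_j\varphi^{**}(m_j-y_j).$$

This proves the upper bound in Eq. 5, and also $\Gamma(c)\le c$ for convex $\varphi$.

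For the lower bounds, we use that for rational $m$,

$$\inf_{V\text{ rational}}\underline f_0(m,V)=\varphi^{**}(m). \tag{10}$$

Indeed, $\varphi^{**}(m)$ is the infimum of $\mathbb E\varphi(Z)$ over finitely supported $Z$ with mean $m$. We can perturb the atoms and weights to rationals, and then shift the atoms to restore the mean.

**Part (a).** Let $\varphi$ be non-convex, and choose a rational $m$ with $\varphi(m)>\varphi^{**}(m)$. By Lemma 4, the infimum $b=\inf_\Sigma f_0(m,\Sigma)$ is attained. The minimizing Gaussian gives positive mass to a neighborhood of $m$ on which $\varphi>\varphi^{**}$. Hence $b>\varphi^{**}(m)$, and Eq. 10 gives a rational $V$ with $\underline f_0(m,V)<b$.

Let $\mathcal P_r$ put rational weight $1-\delta$ on $(0,m,V)$. Divide the remaining weight equally among the *anchor* types $(re_l,re_l,0)$ for $l=1,\dots,k$. Then

$$\mathrm{Rel}(\mathcal P_r)=(1-\delta)\underline f_0(m,V)+\delta\varphi(0).$$

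Consider near-optimal rescalings at truncation level $M=r$, along any subsequence on which their values are bounded. The anchors have residuals $r(A-I)e_l$, so Lemma 4 forces $A\to I$. Applying the lemma to the first type gives $\liminf_r\mathrm{Bayes}(\mathcal P_r)\ge(1-\delta)b$. For small $\delta$ and large $r$, there is therefore a $c$ with $\mathrm{Rel}(\mathcal P_r)<c<\mathrm{Bayes}(\mathcal P_r)$. Thus $\Gamma(c)>c$.

**Part (b).** Take a list that is feasible in Eq. 5. Since $c>c_0$, we can mix in a small weight of a minimizer of $\varphi$ and then perturb the list. With an arbitrarily small loss in value, this makes the $u_j$ rational and $\operatorname{avg}_j\varphi^{**}(u_j)<c$. By Eq. 10, there are rational $V_j$ with $\operatorname{avg}_j\underline f_0(u_j,V_j)<c$.

Give the types $(0,u_j,V_j)$ total weight $1-\delta$. Divide the rest equally among the previous anchors and a new anchor $(0,0,r^2I)$. To bound its envelope, put mass $1-p$ at zero and spread mass $p$ uniformly over the points $\pm r\sqrt{k/p}\,e_l$. This distribution has covariance $r^2I$. Letting $p\to0$, subquadratic growth gives $\underline f_0(0,r^2I)\le\varphi(0)$. So for small $\delta$, we have $\mathrm{Rel}(\mathcal P_r)<c$ for all $r$.

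As before, bounded truncated values force $A\to I$. The new anchor forces $r^2\sum_lC_lC_l^\top$ to stay bounded, so every $C_l\to0$. Lemma 4 gives

$$\liminf_r\mathrm{Bayes}(\mathcal P_r)\ge(1-\delta)\operatorname*{avg}_j\varphi(u_j).$$

Letting $\delta\to0$ completes the proof. ∎

### D.2 Proof of Theorem 3

The zero rescaling gives $\Gamma(c)\le\ell_0$.

For the converse, choose $z_y$ with $\ell_y(z_y)\le\delta$. Put mass $1-\delta$ at $z_y$ and mass $\delta$ at $-(1-\delta)z_y/\delta$. This distribution has mean zero, some covariance $\Sigma_y$, and expected loss $O(\delta)$.

Choose a rational $V$ with $V\succeq\Sigma_y$ for all $y$. Mix in, with weight $\delta$, a centered finitely supported distribution of covariance $(V-(1-\delta)\Sigma_y)/\delta$. The mixture has covariance $V$, and boundedness gives $\underline f_y(0,V)=O(\delta)$.

The profile with one type $(y,0,V)$ per label thus has $\mathrm{Rel}\le c$ for small $\delta$. Any rescaling assigns the same Gaussian to all labels. The assumption $\operatorname{avg}_y\ell_y\ge\ell_0$ then gives $\mathrm{Bayes}\ge\ell_0$. ∎

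### D.3 Proof of Theorem 4

**Upper bound.** For a type $(y,m,V)$, let $v=\operatorname{tr}V$ and $u=\|m\|^2+v$. Eq. 2 and Jensen's inequality give $\underline f_y(m,V)\ge(u-y)^2$.

Put $\alpha=k/(k+2)$ and $A=\sqrt\alpha\,I$. Let the $C_l$ be the $k^2$ matrix units multiplied by $\sqrt{\alpha/k}$. The rescaled prediction is $Z\sim\mathcal N(\sqrt\alpha\,m,\ \alpha vI/k)$, so

$$\mathbb E\|Z\|^2=\alpha u,\qquad\mathrm{Var}\,\|Z\|^2=\frac{\alpha^2}k\big(2v^2+4v\|m\|^2\big)\le\frac{2\alpha^2u^2}k.$$

It follows that

$$\mathbb E\,\ell_y(Z)\le\alpha u^2-2\alpha uy+y^2=\alpha(u-y)^2+(1-\alpha)y^2.$$

Averaging over the profile gives $\Gamma(c)\le\alpha c+1-\alpha=(2+kc)/(k+2)$.

**Lower bound.** Put rational weight $c'\le c$ on $(1,0,0)$ and the rest on $(1,0,I/k)$. The first type has loss $1$ under every rescaling. The second has envelope $0$, as witnessed by the uniform distribution on the points $\pm e_l$. Hence $\mathrm{Rel}=c'$.

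For any $Z\sim\mathcal N(0,\Sigma)$ with $\sigma=\operatorname{tr}\Sigma$,

$$\mathbb E(\|Z\|^2-1)^2=(\sigma-1)^2+2\operatorname{tr}(\Sigma^2)\ge(\sigma-1)^2+\frac{2\sigma^2}k\ge\frac2{k+2}.$$

Lemma 4 removes the truncation, so $\mathrm{Bayes}\ge c'+2(1-c')/(k+2)$. Letting $c'\uparrow c$ proves the theorem. ∎
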